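\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,geometry,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\leb}{\boldsymbol{\lambda}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title{Coordinate-free learning rates for classification problems\\ with $RBV^2$ boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

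\begin{document}
\maketitle

\begin{abstract}
Known learning rates for classifiers with $RBV^2$ boundaries assume that the boundary is a graph over a coordinate hyperplane. This assumption depends on the coordinates, because $RBV^2$ has no implicit function theorem. We study its coordinate-free counterpart, in which the boundary is a regular level set of an $RBV^2$ function of $d$ variables. We prove that neural networks approximate these classifiers at the rate known for graphs. We then show that, for $d\geq3$, the minimax risk from $m$ noiseless samples has the exact order $m^{-(d+2)/(3d)}(\log m)^{(d-1)/(3d)}$. Graphs can be learned without the logarithm. Hence level sets are strictly harder to learn than classifiers assembled from any fixed number of rotated graphs.
\end{abstract}

\section{Introduction}

Since the work of Barron \cite{barron}, several function classes have been found on which shallow neural networks (NNs) converge at least as fast as $N^{-1/2}$ in the number $N$ of neurons, whatever the dimension. One of them is $RBV^2$, the space of shallow ReLU networks of infinite width and finite total weight \cite{PN}. Lerma-Pineda, Petersen, Frieder and Lukasiewicz \cite{LPFL} used this space to model classification. They proved approximation and estimation rates for \emph{horizon functions} $\one_{x_i\leq f(x^{[i]})}$ on the unit ball $B_1^d$, where $f\in RBV^2$ and $x^{[i]}$ is $x$ with its $i$-th coordinate removed.

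This model singles out an axis. For boundaries of class $C^k$ the choice is harmless, since the implicit function theorem passes between different axes and between graphs and level sets. For $RBV^2$ it matters. A surface can be an $RBV^2$ graph along one axis and a Lipschitz graph along another without being an $RBV^2$ graph along the second (Remark \ref{rem:axis}). We therefore ask:
\begin{quote}
\emph{What are the approximation and learning rates if $RBV^2$ regularity is imposed on the decision boundary without a choice of coordinates?}
\end{quote}
Let $\V_q$ be the ball of radius $q$ for a rotation-invariant $RBV^2$ norm, as in Definition \ref{def:V}. We consider
\begin{equation}\label{eq:class}
\LL_q\coloneqq\bigl\{\one_{g\geq0}\colon g\in\V_q,\ \max\{|g|,|\nabla g|\}\geq1\text{ almost everywhere on }B_1^d\bigr\}.
\end{equation}
The second condition says quantitatively that $0$ is a regular value of $g$. Some such condition is needed, because otherwise the bound on the norm can be met by rescaling $g$. The class $\LL_q$ is rotation invariant. For large $q$ it contains the horizon functions above, closed boundaries such as spheres, and boundaries that cross themselves, such as $|x_1|=|x_2|$.

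The function $g$ has $d$ variables, while its zero set has dimension $d-1$. That set is unknown to the learner, need not be smooth, and need not have $RBV^2$ charts. It is thus not clear which dimension governs the rates.

\subsection{Our contribution}

Throughout, we write
\[
n\coloneqq d-1,\qquad \beta\coloneqq\frac12+\frac{3}{2n}=\frac{d+2}{2d-2}.
\]
Unless we say otherwise, the constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and $q$.

\paragraph*{Approximation of level set classifiers:} The optimal uniform approximation of $g$ on $B_1^d$ has exponent $(d+3)/(2d)$ \cite{bach,matousek,siegel}. Our first result shows that the sign of $g$ can be approximated with the better exponent $\beta$ of a function of $d-1$ variables.

\begin{theorem}\label{thm:approx}
Let $d\geq2$, $q\geq1$, $h\in\LL_q$ and $N\in\N$. There is a NN $I_N\colon\R^d\to[0,1]$ with architecture $(d,N+2,2,1)$ and weights of size $\lesssim N^\beta$ such that, for every tube compatible measure $\mu$ with parameters $\alpha,C_\mu$,
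\[
\mu\bigl(\{x\in B_1^d\colon h(x)\neq I_N(x)\}\bigr)\lesssim C_\mu N^{-\alpha\frac{d+2}{2d-2}}.
\]
\end{theorem}

This is the architecture used for horizon functions in \cite[Theorem 4.3]{LPFL}. That theorem is stated with the exponent $\alpha(d+3)/(2d)$, but its argument gives $\alpha\beta$ if one uses that $f$ has $d-1$ variables. So nothing is lost in passing to level sets. For Lebesgue measure, the exponent is optimal (Remark \ref{rem:optimal}).

\paragraph*{The exact learning rate:} Let $\leb$ be the uniform probability measure on $B_1^d$. For a set $\mathcal H$ of classifiers, the minimax risk is
\[
\Risk_m(\mathcal H)\coloneqq\inf_{\widehat h}\sup_{h\in\mathcal H}\EE\,\leb(\{\widehat h\neq h\}).
\]
The infimum is over all classifiers $\widehat h$ computed from a sample $(X_i,h(X_i))_{i=1}^m$ with independent $X_i\sim\leb$. Our main result determines this risk up to constants.

\begin{theorem}\label{thm:main}
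Let $d\geq3$ and $q\geq64d+5$. For all $m\geq2$,
\[
\Risk_m(\LL_q)\asymp m^{-\frac{d+2}{3d}}\,(\log m)^{\frac{d-1}{3d}}.
\]
The upper bound holds for every $q\geq1$. It is attained by minimizing the number of training errors over a finite set of thresholded NNs.
\end{theorem}

Although $\LL_q$ is a larger class, this bound is smaller than the bound $m^{-(d+3)/(3d+3)+\kappa}$ of \cite[Theorem 4.5]{LPFL}. The logarithm is specific to level sets. To make this precise, let $\mathcal H_{q,k}$ consist of all Boolean combinations of $k$ classifiers $h_j\circ O_j$, where $O_j$ is orthogonal and $h_j$ is a horizon function with boundary function in $\V_q(\R^{d-1})$.

\begin{proposition}\label{prop:graphs}
For $d\geq3$, $q\geq1$ and $k\in\N$, we have $\Risk_m(\mathcal H_{q,k})\lesssim_{d,q,k}m^{-\frac{d+2}{3d}}$.
\end{proposition}

The proposition is a short consequence of \cite{SX}. Together with Theorem \ref{thm:main}, it shows that $\Risk_m(\LL_q)/\Risk_m(\mathcal H_{q',k})\to\infty$, however large $q'$ and $k$ are.

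The proofs of the two theorems have four steps.
\begin{enumerate}
\item We cover the zero set of $g$ by boundedly many graphs of differences of convex functions. These graphs depend stably on the representation of $g$.
\item On such graphs, we approximate $g$ with error $N^{-\beta}$, while keeping the Lipschitz constant of the error small on all of $\R^d$.
\item We encode a classifier in two stages. A coarse description of $g$ locates the graphs, and a fine description is needed only along them.
\item We construct many well-separated perturbations of a sphere. A hyperplane meets the hyperplanes of $\R^d$ in a family with $d-1$ parameters, whereas a sphere meets them in a family with $d$ parameters. The extra parameter produces the logarithm.
\end{enumerate}
We do not track the dependence of the constants on $d$, and we make no claim about the computational cost of the estimator.

\subsection{Related work}

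\paragraph*{Classifiers with regular boundaries:} Boundaries that are locally graphs of Barron functions were introduced in \cite{CPV}, together with tube compatible measures. Minimax rates for graphs are related to metric entropy in \cite{PV}, using \cite{YB}, and margin conditions are added in \cite{GP}. Level sets are considered in \cite[Section 1.2]{PV} and set aside because of the rescaling problem that \eqref{eq:class} removes. Other models assume that the conditional class probability belongs to $RBV^2$ \cite{ZN} or that the decision sets are definable in an o-minimal structure \cite{KP}. We know of no earlier rates for the class \eqref{eq:class} beyond those obtained by approximating $g$ on the whole ball.

\paragraph*{Approximation and entropy of shallow networks:} The uniform rate for $RBV^2$ comes from Matou\v{s}ek's work on zonoids \cite{matousek}, as observed by Bach \cite{bach}. Siegel \cite{siegel} removed the remaining logarithms and included derivatives. We follow their scheme of repeatedly thinning a measure, using the partial coloring theorem of \cite{LM}. The sharp $L^2$ entropy on a Euclidean domain is due to Siegel and Xu \cite{SX}. Lemma \ref{lem:traceentropy} uses the multilevel form of Maurey's method found there. Square-root logarithmic factors for convex hulls of overcomplete systems are classical, see \cite{CP}.

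\paragraph*{Tools from convexity and probability:} Lemma \ref{lem:cover} is a quantitative form of Zaj\'i\v{c}ek's construction \cite{zajicek} for the singular set of a convex function. Lemma \ref{lem:pieces} groups points by position and slope, as in Dudley's approximation of convex bodies \cite{dudley}. The weights in Section \ref{sec:lower} and their second-moment calculation come from Gaussian multiplicative chaos \cite{kahane}.

\subsection{Structure of the paper}
Section \ref{sec:def} contains the definitions. Theorem \ref{thm:approx} is proved in Section \ref{sec:approx}. Section \ref{sec:upper} proves the upper bound of Theorem \ref{thm:main} and Proposition \ref{prop:graphs}, and Section \ref{sec:lower} proves the lower bound.

\section{Neural networks and \texorpdfstring{$RBV^2$}{RBV2} functions}\label{sec:def}

Let $\varrho(t)=\max\{0,t\}$, and let $|\cdot|$ be the Euclidean norm. A NN with \emph{architecture} $(N_0,\dots,N_L)$ is a composition of affine maps $\R^{N_{\ell-1}}\to\R^{N_\ell}$, with $\varrho$ applied coordinatewise between consecutive maps. Its \emph{weights} are the coefficients of these maps. A \emph{thresholded NN} is a classifier $\one_{I\geq1/2}$, where $I$ is a NN.

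\begin{definition}\label{def:V}
Let $\Theta\coloneqq\Sph^{d-1}\times[-1,1]$. The set $\V_q=\V_q(\R^d)$ consists of the functions
\begin{equation}\label{eq:rep}
g(x)=\int_\Theta\varrho(w^\top x-b)\,d\nu(w,b)+c^\top x+c_0,\qquad x\in\R^d,
\end{equation}
where $\nu$ is a signed measure and $\|\nu\|+|c|+|c_0|\leq q$. We call $g$ \emph{regular} if $\max\{|g|,|\nabla g|\}\geq1$ almost everywhere on $B_1^d$.
\end{definition}

Every function of $RBV^2(B_1^d)$ norm at most $q$ is the restriction of an element of $\V_{C_dq}$, see \cite[Lemma 2]{PN} and \cite[Remark 3.8]{LPFL}. We only use \eqref{eq:rep}. If $f\in\V_q(\R^{n})$, then $f(x^{[i]})-x_i$ is a regular element of $\V_{q+1}$. Hence the associated horizon function belongs to $\LL_{q+1}$.

We fix one representation of each $g\in\V_q$. The Jordan decomposition $\nu=\nu_+-\nu_-$ gives $g=g_+-g_-$, where the affine part is included in $g_+$. Both $g_\pm$ are convex and $q$-Lipschitz, and $|g_\pm(0)|\leq q$. More generally, $DC_L(\R^k)$ denotes the set of differences of two convex $L$-Lipschitz functions on $\R^k$ that are at most $L$ in modulus at the origin.

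\begin{definition}[\cite{CPV,LPFL}]
A finite Borel measure $\mu$ on $\R^d$ is \emph{tube compatible} with parameters $\alpha\in(0,1]$ and $C_\mu>0$ if
$\mu(\{x\colon|x_i-\varphi(x^{[i]})|\leq\epsilon\})\leq C_\mu\epsilon^\alpha$
for all measurable $\varphi\colon\R^{n}\to\R$, all $i\leq d$ and all $\epsilon\in(0,1]$.
\end{definition}

In particular, $\mu(B_1^d)\leq C_\mu$. The measure $\leb$ is tube compatible with $\alpha=1$.

\begin{remark}\label{rem:axis}
The surface $x_3=2x_1+|x_1|+|x_2|$ is an $RBV^2$ graph. It is also the graph $x_1=\varphi(y)$, where $y=(x_2,x_3)$ and $3\varphi=2s-|s|$ with $s=x_3-|x_2|$. The function $\varphi$ is positively homogeneous, and
\[
3\bigl(\varphi(y)-\varphi(-y)\bigr)=4x_3+\bigl|x_3+|x_2|\bigr|-\bigl|x_3-|x_2|\bigr|
\]
is not linear. On the other hand, the one-sided derivative at $0$ of a function \eqref{eq:rep} in direction $y$ is a linear function plus $\int_{b=0}\varrho(w^\top y)\,d\nu$, so its odd part is linear. Thus $\varphi$ is not in $RBV^2$ on any neighborhood of $0$. This kind of obstruction is familiar from \cite{EW}.
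\end{remark}

\section{Approximation of \texorpdfstring{$RBV^2$}{RBV2} functions near their zero sets}\label{sec:approx}

\subsection{Covering a level set by graphs}

For $y\in\R^n$ and $t\in\R$, let $(y,t)_i$ be the point $x$ with $x^{[i]}=y$ and $x_i=t$. The next lemma replaces the implicit function theorem.

\begin{lemma}\label{lem:cover}
There are a finite set $\mathcal J$, indices $i_j\leq d$ for $j\in\mathcal J$, and $L\geq1$, all depending only on $d$ and $q$, with the following property. To each $g\in\V_q$ one can assign functions $\varphi_j^g\in DC_L(\R^n)$ such that the maps $\Phi_j^g(y)\coloneqq(y,\varphi^g_j(y))_{i_j}$ satisfy:
\begin{enumerate}
\item[(i)] If $g$ is regular, then $\min_{j}|x-\Phi^g_j(x^{[i_j]})|\lesssim|g(x)|$ for all $x\in B_1^d$.
\item[(ii)] For all $g,\tilde g\in\V_q$, we have $\|\varphi_j^g-\varphi_j^{\tilde g}\|_{L^\infty([-1,1]^n)}\lesssim\max_\pm\|g_\pm-\tilde g_\pm\|_{L^\infty([-1,1]^d)}$.
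\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=1/(2\sqrt d)$ and $U=\max\{g_+,g_-\}$. For $i\leq d$ and $a\in\R$, the function
\[
U_{i,a}(y)\coloneqq\min_{|t|\leq1}\bigl(U((y,t)_i)-at\bigr)
\]
is convex and $q$-Lipschitz. Let $\mathcal J$ consist of the pairs $j=(i,a)$ with $a\in\sigma\mathbb Z\cap[-q,q]$, and set
\[
i_j\coloneqq i,\qquad\varphi^g_j\coloneqq(U_{i,a}-U_{i,a+\sigma})/\sigma.
\]
Then $\varphi_j^g\in DC_L(\R^n)$ for a suitable $L$, and (ii) is immediate.

Both sides of (i) are continuous, so it suffices to consider almost every $x\in B_1^d$. If $|g(x)|\geq1$, then (i) holds because its left side is bounded. Otherwise, we may assume that $g_\pm$ are differentiable at $x$ and that $|\nabla g(x)|\geq1$. Then $|\partial_ig_+(x)-\partial_ig_-(x)|\geq2\sigma$ for some $i$. Hence there is $(i,a)\in\mathcal J$ such that both $a$ and $a+\sigma$ lie between these two derivatives.

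Let $a'\in\{a,a+\sigma\}$. Some convex combination $F$ of $g_+$ and $g_-$ has $\partial_iF(x)=a'$. The convex function $t\mapsto F((x^{[i]},t)_i)-a't$ is therefore minimal at $t=x_i$. Since $F\leq U$ everywhere and $F(x)\geq U(x)-|g(x)|$, we get
\[
U(x)-a'x_i-|g(x)|\leq U_{i,a'}(x^{[i]})\leq U(x)-a'x_i .
\]
Subtracting these estimates for the two values of $a'$ gives $|\varphi^g_{(i,a)}(x^{[i]})-x_i|\leq|g(x)|/\sigma$.
\end{proof}

\subsection{Approximation along the graphs}

The graphs of Lemma \ref{lem:cover} need not be $RBV^2$ graphs. Nevertheless, NNs approximate along them at the rate given by their dimension.

\begin{proposition}\label{prop:trace}
Let $\Phi_1,\dots,\Phi_J\colon\R^k\to\R^d$ have coordinates in $DC_L(\R^k)$, and let $\tau$ be a probability measure on $\Theta$. For every $N\geq2$ there is a probability measure $\tau'$ on $\Theta$, supported on at most $N$ points, such that $E(x)\coloneqq\int\varrho(w^\top x-b)\,d(\tau'-\tau)$ satisfies
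\[
\max_j\|E\circ\Phi_j\|_{L^\infty([-1,1]^k)}\lesssim N^{-\frac12-\frac3{2k}},\qquad\Lip(E)\lesssim\sqrt{\frac{\log N}{N}}.
\]
Here the Lipschitz constant is taken on $\R^d$, and the implied constants depend only on $d,k,J,L$.
\end{proposition}

We prepare the proof with two lemmas. The first is \cite[Theorem 4]{LM}. It is stated there for finitely many vectors and for coordinates arbitrarily close to $\pm1$, and the version below follows by compactness.

\begin{lemma}\label{lem:LM}
Let $I$ be a finite set, and let $v_1,v_2,\ldots\in\R^I$ and $t_1,t_2,\ldots\geq0$ satisfy $\sum_se^{-t_s^2/16}\leq|I|/16$. Then there is $\chi\in[-1,1]^I$ with at least half of its coordinates in $\{-1,1\}$ and with $|\chi^\top v_s|\leq t_s|v_s|$ for all $s$.
\end{lemma}

\begin{lemma}\label{lem:pieces}
Let $u=(u_1,\dots,u_M)$, where each $u_i\colon\R^k\to\R$ is convex and $1$-Lipschitz. Let $\tau_1,\dots,\tau_M>0$ have sum $1$, and put $\|v\|_\tau^2=\sum_i\tau_iv_i^2$. There are nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $[-1,1]^k$ with $|\mathcal P_\ell|\leq5^k2^{k\ell}$, and subspaces $W_{\ell,A}\subset\R^M$ of dimension at most $k+1$, such that
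\[
\min_{v\in W_{\ell,A}}\|u(y)-v\|_\tau\leq k^{3/4}2^{-3\ell/2}\qquad\text{for all }y\in A\in\mathcal P_\ell.
\]
\end{lemma}

\begin{proof}
Choose subgradients $p_i(y)$ of $u_i$ at $y$, and put $p=\sum_i\tau_ip_i$. The map $y\mapsto y+p(y)$ sends $[-1,1]^k$ into $[-2,2]^k$. Let $\mathcal P_\ell$ consist of the nonempty preimages of the half-open dyadic cubes of side $2^{-\ell}$.

Fix $z\in A\in\mathcal P_\ell$ and put $\delta=\sqrt k\,2^{-\ell}$. For $y\in A$, convexity gives
\[
0\leq D_i\coloneqq u_i(y)-u_i(z)-p_i(z)^\top(y-z)\leq(p_i(y)-p_i(z))^\top(y-z).
\]
Expanding $|y-z+p(y)-p(z)|^2\leq\delta^2$, we obtain $|y-z|^2+2\sum_i\tau_iD_i\leq\delta^2$. Thus $D_i\leq2\delta$ and $\sum_i\tau_iD_i\leq\delta^2/2$, so that $\sum_i\tau_iD_i^2\leq\delta^3$. We take for $W_{\ell,A}$ the span of $u(z)$ and of the $k$ vectors formed by the coordinates of $(p_i(z))_{i\leq M}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
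Suppose first that $\tau$ consists of $M$ atoms $(w_i,b_i)$ with masses $\tau_i>0$, where $M$ exceeds a constant $M_0$. We show how to remove an eighth of the atoms.

For each $i,j$, we can write $w_i^\top\Phi_j-b_i=P-Q$, where $P$ and $Q$ are convex and $\sqrt dL$-Lipschitz. Then
\begin{equation}\label{eq:dc}
\varrho(w_i^\top\Phi_j-b_i)=\max\{P,Q\}-Q.
\end{equation}
After division by $\sqrt dL$, it therefore suffices to control $2J$ families $u$ as in Lemma \ref{lem:pieces}.

The set $I=\{i\colon\tau_i\leq2/M\}$ has at least $M/2$ elements. To $v\in\R^M$ we associate the vector $(\tau_iv_i)_{i\in I}$, whose length is at most $\sqrt{2/M}\,\|v\|_\tau$. We apply Lemma \ref{lem:LM} to the vectors associated with the following ones, where $\ell_0$ is chosen below.
\begin{enumerate}
\item[(a)] The vector $(1,\dots,1)$ and, for each family and each $A\in\mathcal P_{\ell_0}$, a $\|\cdot\|_\tau$-orthonormal basis of $W_{\ell_0,A}$. The threshold is $0$.
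\item[(b)] For each family, each $\ell>\ell_0$ and each $A\in\mathcal P_\ell$ with parent $A'$, an orthonormal basis of $W_{\ell,A}+W_{\ell-1,A'}$. The threshold is $4\sqrt{2k(\ell-\ell_0)}$.
\item[(c)] The vectors $((w_i)_s\one_{w_i^\top x>b_i})_{i\leq M}$, where $s\leq d$ and $x$ lies on none of the $M$ hyperplanes. There are at most $d(M+1)^d$ of them. The threshold is $4\sqrt{\log(d(M+1)^d)}$.
\end{enumerate}
The sum in Lemma \ref{lem:LM} is at most $C_12^{k\ell_0}$, with $C_1$ depending only on $k$ and $J$. We put $M_0=32C_1$ and take the largest $\ell_0$ with $C_12^{k\ell_0}\leq M/32$. Then $2^{-\ell_0}\lesssim M^{-1/k}$.

Let $\chi$ be the resulting vector. After a change of sign, at least $M/8$ of its coordinates equal $-1$. Put $\tau_i'=(1+\chi_i)\tau_i$ for $i\in I$ and $\tau_i'=\tau_i$ otherwise. By (a), this is a probability measure, and it has at most $7M/8$ atoms.

For $y\in[-1,1]^k$, let $T_\ell$ be the projection of $u(y)$ onto the subspace of its cell in $\mathcal P_\ell$. Then $u(y)=T_{\ell_0}+\sum_{\ell>\ell_0}(T_\ell-T_{\ell-1})$ and $\|T_\ell-T_{\ell-1}\|_\tau\lesssim2^{-3\ell/2}$. Hence (a) and (b) give
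\[
\Bigl|\sum_i(\tau_i'-\tau_i)u_i(y)\Bigr|\lesssim M^{-1/2}\sum_{\ell>\ell_0}2^{-3\ell/2}\sqrt{\ell-\ell_0}\lesssim M^{-\frac12-\frac3{2k}}.
\]
By (c), the gradient of the error is $\lesssim\sqrt{\log M/M}$ almost everywhere.

If $N\geq M_0$, we repeat this step until at most $N$ atoms remain. The numbers of atoms decrease geometrically, so the errors add up to the stated bounds. If $N<M_0$, any single atom will do.

Finally, a general $\tau$ is first replaced by an empirical measure. Half-spaces form a VC class, so the uniform law of large numbers makes the error in $\int w\one_{w^\top x>b}\,d\tau$ arbitrarily small, uniformly in $x\in\R^d$. The same holds for the error in $\int\varrho(-b)\,d\tau$. This replacement therefore contributes arbitrarily little to both estimates.
\end{proof}

\subsection{Approximation of level set classifiers}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
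Since $\mu(B_1^d)\leq C_\mu$, we may assume that $N$ is large. Let $h=\one_{g\geq0}$ with $g\in\V_q$ regular. We apply Proposition \ref{prop:trace}, with $k=n$ and the maps $\Phi_j^g$, to the normalizations of $\nu_+$ and $\nu_-$, using $\lfloor N/2\rfloor$ atoms for each nonzero part. Keeping the affine part of $g$, we obtain
\[
g_N(x)=\sum_{s=1}^Nv_s\varrho(w_s^\top x-b_s)+c^\top x+c_0,\qquad\sum_s|v_s|\leq q.
\]
For $x\in B_1^d$, compare the error at $x$ with the error at the point $\Phi^g_j(x^{[i_j]})$ given by Lemma \ref{lem:cover}(i). For large $N$, this yields
\begin{equation}\label{eq:relative}
|g(x)-g_N(x)|\leq CN^{-\beta}+C\sqrt{\frac{\log N}N}\,|g(x)|\leq CN^{-\beta}+\frac{|g(x)|}2.
\end{equation}
As in \cite{CPV,LPFL}, let $\delta=N^{-\beta}$ and $I_N=\delta^{-1}(\varrho(g_N)-\varrho(g_N-\delta))$. Since $c^\top x=\varrho(c^\top x)-\varrho(-c^\top x)$, this NN has the stated architecture and weights. By \eqref{eq:relative}, it agrees with $h$ wherever $|g|\geq2(C+1)\delta$. By Lemma \ref{lem:cover}(i), the rest of $B_1^d$ lies in $|\mathcal J|$ tubes of width $\lesssim\delta$. Tube compatibility completes the proof.
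\end{proof}

\section{Upper bounds on learning level set classifiers}\label{sec:upper}

From now on $d\geq3$, so that $\beta\leq5/4$. We write
\[
\epsilon_K\coloneqq K^{-\beta}\sqrt{\log K}.
\]
Rounding the weights in Theorem \ref{thm:approx} describes a classifier with $K$ bits up to an error of order $K^{-\beta}(\log K)^\beta$. The exact learning rate requires the following sharper estimate.

\begin{proposition}\label{prop:entropy}
For all large $K$, the class $\LL_q$ is a union of at most $e^{CK}$ sets of diameter $\lesssim\epsilon_K$ in $L^1(\leb)$.
\end{proposition}

We first prove the corresponding statement along a known graph.

\begin{lemma}\label{lem:traceentropy}
Let $\Phi\colon\R^n\to\R^d$ have coordinates in $DC_L(\R^n)$, with $L$ as in Lemma \ref{lem:cover}. For large $K$, the set $\{g\circ\Phi\colon g\in\V_q\}$ is covered by $e^{CK}$ balls of radius $C\epsilon_K$ in $L^2([-1,1]^n)$.
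\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of the constant $1$, the coordinates of $\Phi$, the functions $\varrho(w^\top\Phi-b)$ for $(w,b)$ in a $K^{-2}$-net of $\Theta$, and their negatives. Then $|\mathcal D|\leq K^C$, and every $g\circ\Phi$ is within $CK^{-2}$ of $C\operatorname{conv}\mathcal D$. It suffices to cover $\operatorname{conv}\mathcal D$.

Let $\Pi_\ell$ be the orthogonal projection onto the functions that are affine on each dyadic cube $A\subset[-1,1]^n$ of side $2^{-\ell}$. Let $u$ be convex and $C$-Lipschitz on $\R^n$, and let $(\nabla u)_A$ be the mean of $\nabla u$ on the open cube $A$. The Poincar\'e inequalities in $H^1$ and in $BV$ give
\[
\|u-\Pi_\ell u\|^2_{L^2(A)}\lesssim2^{-2\ell}\|\nabla u-(\nabla u)_A\|^2_{L^2(A)}\lesssim2^{-2\ell}\|\nabla u-(\nabla u)_A\|_{L^1(A)}\lesssim2^{-3\ell}|D^2u|(A).
\]
The measure $D^2u$ is positive semidefinite, and testing $\Delta u$ against a cutoff function shows that $|D^2u|([-1,1]^n)\lesssim1$. By \eqref{eq:dc}, we conclude that $\|u-\Pi_\ell u\|_2\lesssim2^{-3\ell/2}$ for all $u\in\mathcal D$.

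Choose $\ell_1$ with $2^{n\ell_1}\leq K<2^{n(\ell_1+1)}$, put $\Pi_{-1}=0$, and write
\[
\mathrm{Id}=(\mathrm{Id}-\Pi_{\ell_1})+\sum_{\ell=0}^{\ell_1}(\Pi_\ell-\Pi_{\ell-1}).
\]
We cover the image of $\operatorname{conv}\mathcal D$ under each term. We use Maurey's lemma: in a Hilbert space, a convex combination of vectors of norm at most $t$ is within $t/\sqrt s$ of an average of $s$ of them, with repetitions allowed.

For the first term, take $s=\lceil K/\log K\rceil$. This gives $e^{CK}$ balls of radius $C\epsilon_K$.

For the term with index $\ell$, take $s=\lceil2^{n\ell}/\log K\rceil$. This gives $\exp(C(2^{n\ell}+\log K))$ balls of radius $C2^{-n\beta\ell}\sqrt{\log K}$ in the range of $\Pi_\ell$. That space has dimension $\lesssim2^{n\ell}$. By comparison of volumes, each ball is covered by $\exp(C2^{n\ell}(\ell_1-\ell+1))$ balls that are smaller by the factor $2^{-(n\beta+1)(\ell_1-\ell)}$. Their radius is $\lesssim2^{-(\ell_1-\ell)}\epsilon_K$.

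Summed over all terms, the radii are $\lesssim\epsilon_K$ and the logarithms of the cardinalities are $\lesssim K+(\log K)^2\lesssim K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
We partition the regular functions $g\in\V_q$ in two stages. Choose $R\geq1$, depending only on $d$ and $q$, such that $\Omega=[-R,R]^d$ contains all the sets $\Phi_j^g([-1,1]^n)$. Put
\[
N=\lceil K/\log K\rceil,\qquad\delta=N^{-\frac12-\frac3{2d}},\qquad\eta=\sqrt{\log N/N}.
\]
Since $1+3/(2d)>\beta$ for $d\geq3$, we have
\begin{equation}\label{eq:product}
\eta\delta+K^{-2}\lesssim\epsilon_K.
\end{equation}

\emph{Stage 1: locating the graphs.} Apply Proposition \ref{prop:trace} with $k=d$ and the single map $y\mapsto Ry$. It approximates each of $g_\pm$ by $N$ neurons and an affine part. The error is $\lesssim\delta$ on $\Omega$ and has Lipschitz constant $\lesssim\eta$. The two approximants have $\lesssim N$ parameters, all bounded by $q$. We put two functions in the same group if these parameters agree after rounding to $K^{-4}\mathbb Z$. There are at most $K^{CN}\leq e^{C'K}$ groups.

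Within a group, the approximants differ by $\lesssim K^{-2}$ on $\Omega$. So any two members $g,\tilde g$ satisfy $\|g_\pm-\tilde g_\pm\|_{L^\infty(\Omega)}\lesssim\delta$ and
\begin{equation}\label{eq:almostlip}
|(g-\tilde g)(x)-(g-\tilde g)(x')|\lesssim\eta|x-x'|+K^{-2},\qquad x,x'\in\Omega.
\end{equation}
Fix one member of each group and denote its graph maps by $\Phi_j^0$. By Lemma \ref{lem:cover}(ii), every member $g$ has $|\Phi_j^g-\Phi_j^0|\lesssim\delta$ on $[-1,1]^n$.

\emph{Stage 2: describing $g$ along the graphs.} By Lemma \ref{lem:traceentropy}, we can split each group into at most $e^{CK}$ parts such that any two members $g,\tilde g$ of a part satisfy
\begin{equation}\label{eq:tracesclose}
\|(g-\tilde g)\circ\Phi_j^0\|_{L^2([-1,1]^n)}\lesssim\epsilon_K\qquad\text{for all }j\in\mathcal J.
\end{equation}

It remains to compare the classifiers of two such members. If they disagree at $x\in B_1^d$, then $|g(x)|\leq|(g-\tilde g)(x)|$. Take $j$ from Lemma \ref{lem:cover}(i), and put $y=x^{[i_j]}$ and $t=|x_{i_j}-\varphi_j^g(y)|$. Since $|x-\Phi_j^0(y)|\leq t+C\delta$, estimate \eqref{eq:almostlip} gives
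\[
t\lesssim|(g-\tilde g)(x)|\lesssim|(g-\tilde g)(\Phi_j^0(y))|+\eta t+\eta\delta+K^{-2}.
\]
For large $K$, the term $\eta t$ can be absorbed on the left. By \eqref{eq:product}, the set of disagreement is thus contained in
\[
\bigcup_{j\in\mathcal J}\Bigl\{(y,s)_{i_j}\colon y\in[-1,1]^n,\ |s-\varphi_j^g(y)|\leq C|(g-\tilde g)(\Phi_j^0(y))|+C\epsilon_K\Bigr\}.
\]
By Fubini's theorem and \eqref{eq:tracesclose}, this union has measure $\lesssim\epsilon_K$.
\end{proof}

\subsection{Estimation bounds}

We use the standard bound for learning with a finite cover, compare \cite{BI}.

\begin{lemma}\label{lem:erm}
Let $\mathcal G$ be a finite set of classifiers, and let $\widehat h\in\mathcal G$ minimize the number of errors on a sample of size $m$ labeled by $h$. Then
\[
\EE\,\leb(\{\widehat h\neq h\})\leq2\min_{h'\in\mathcal G}\leb(\{h'\neq h\})+\frac{2\log|\mathcal G|}m.
\]
\end{lemma}

\begin{proof}
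Let $p(h')=\leb(\{h'\neq h\})$. The number $S(h')$ of training errors is binomial, so $\EE e^{-S(h')}\leq e^{-mp(h')/2}$. By Jensen's inequality, $\EE\max_{h'}(mp(h')/2-S(h'))\leq\log|\mathcal G|$. Moreover, $\EE S(\widehat h)\leq m\min_{h'}p(h')$. Adding the two estimates proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
We may assume that $m$ is large. Choose one classifier from each set in Proposition \ref{prop:entropy}, and replace it by the thresholded NN from Theorem \ref{thm:approx} with $N=K$. The resulting set has at most $e^{CK}$ elements and approximates every $h\in\LL_q$ within $C\epsilon_K$. By Lemma \ref{lem:erm}, the risk is $\lesssim\epsilon_K+K/m$. We take $K=\lceil(m\sqrt{\log m})^{1/(1+\beta)}\rceil$. Since $1+\beta=3d/(2d-2)$,
\begin{equation}\label{eq:balance}
\epsilon_K\asymp\frac Km\asymp m^{-\frac{d+2}{3d}}(\log m)^{\frac{d-1}{3d}}.\qedhere
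\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graphs}]
By \cite{SX}, the set $\V_q(\R^n)$ is covered by $2^K$ balls of radius $CK^{-\beta}$ in $L^2(B_1^n)$. By Fubini's theorem, the associated horizon functions have an $L^1(\leb)$-net of radius $\lesssim K^{-\beta}$ and size $d2^K$. Their boundaries are Lipschitz graphs, so $\|h\circ O-h\circ O'\|_{L^1(\leb)}\lesssim\|O-O'\|$. Hence $K^C$ orthogonal matrices suffice. It follows that $\mathcal H_{q,k}$ has a net of radius $CkK^{-\beta}$ and size $2^{2^k}e^{CkK}$. Apply Lemma \ref{lem:erm} with $K=\lceil m^{1/(1+\beta)}\rceil$.
\end{proof}

\section{Lower bounds on learning level set classifiers}\label{sec:lower}

In this section, norms and inner products of functions refer to the uniform probability measure on $\Sph^n\subset\R^d$, unless indicated. Recall that $n\geq2$. The perturbations of the sphere are supplied by the following result.

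\begin{proposition}\label{prop:packing}
For all large $K$, there are $\epsilon\asymp\epsilon_K$ and a finite set $\mathcal F\subset\V_1$ with $|\mathcal F|\geq e^{cK}$ such that
\[
\|f\|_2\leq20\epsilon\quad\text{and}\quad\|f-f'\|_1\geq\epsilon\qquad\text{for all distinct }f,f'\in\mathcal F.
\]
\end{proposition}

\subsection{Ridge functions on the sphere}

Fix a nonzero $\psi\in C_c^\infty((-1,1))$ whose moments of orders $0,\dots,n-1$ vanish. Let $r=K^{-1/n}\leq1/4$, and let $\pi$ be the uniform probability measure on $\Sph^n\times[-1/2,1/2]$. For $\theta=(w,b)$ in this set, put
\[
a_\theta(z)\coloneqq\gamma_b\,\psi\Bigl(\frac{w^\top z-b}r\Bigr),\qquad z\in\R^d,
\]
where $\gamma_b>0$ is chosen so that $\|a_\theta\|_2=1$. For uniform $z\in\Sph^n$, the variable $w^\top z$ has a density $\omega(t)$ proportional to $(1-t^2)^{(n-2)/2}$. Thus $\gamma_b\asymp r^{-1/2}$. Every $A\in C_c^\infty(\R)$ satisfies $A(s)=\int\varrho(s-t)A''(t)\,dt$, and hence
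\begin{equation}\label{eq:atomnorm}
a_\theta\in\V_{Cr^{-3/2}}.
\end{equation}
Define $\Gamma(\theta,\theta')=\langle a_\theta,a_{\theta'}\rangle$ and the positive operator $\Sigma f=\int\langle f,a_\theta\rangle a_\theta\,d\pi(\theta)$ on $L^2(\Sph^n)$. Then $\tr\Sigma=1$ and
\[
\kappa^2\coloneqq\tr\Sigma^2=\iint\Gamma^2\,d\pi\,d\pi.
\]

\begin{lemma}\label{lem:gram}
We have $\|\Sigma\|\lesssim r^n$, $\kappa^2\asymp r^n$ and $\iint\Gamma^4\,d\pi\,d\pi\lesssim r^{n+\frac1{n+2}}$.
\end{lemma}

\begin{proof}
Let $p_\ell$ be the orthonormal polynomials for $\omega$, and let $d_\ell\asymp(\ell+1)^{n-1}$ be the dimension of the space of spherical harmonics of degree $\ell$. By the Funk--Hecke formula, $\Sigma$ acts on that space as multiplication by the mean over $b$ of $\alpha_\ell(b)^2/d_\ell$, where
\[
\alpha_\ell(b)=\gamma_b\int\psi\Bigl(\frac{t-b}r\Bigr)p_\ell(t)\omega(t)\,dt.
\]
The polynomials $p_\ell$ are bounded on $[-7/8,7/8]$ uniformly in $\ell$ \cite[Theorem 8.21.8]{szego}. Bernstein's inequality then gives $|(p_\ell\omega)^{(n)}|\lesssim(\ell+1)^n$ on $[-3/4,3/4]$. By Taylor's formula and the vanishing moments,
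\[
|\alpha_\ell(b)|\lesssim r^{1/2}\min\{1,((\ell+1)r)^n\}\leq r^{1/2}((\ell+1)r)^{(n-1)/2}.
\]
Thus $\|\Sigma\|\lesssim r^n$, and $\kappa^2\leq\|\Sigma\|\tr\Sigma\lesssim r^n$.

The gradient of $a_\theta$ has $L^2$ norm $\lesssim1/r$. Hence the harmonics of degree at most $C/r$ carry at least half of the trace of $\Sigma$. They span a space of dimension $\lesssim r^{-n}$, so the Cauchy--Schwarz inequality gives $\kappa^2\gtrsim r^n$.

For the last estimate, put $\Delta=\min_\pm(|w\pm w'|+|b\pm b'|)$. We claim that
\begin{equation}\label{eq:decay}
|\Gamma(\theta,\theta')|\lesssim\sqrt{r/\Delta}.
\end{equation}
The function $a_\theta$ is $\lesssim r^{-1/2}$ and is supported in the band $|w^\top z-b|\leq r$, which has measure $\lesssim r$. It suffices to show that, conditionally on $w^\top z=t$ with $|t-b|\leq r$, the point $z$ lies in the band of $\theta'$ with probability $\lesssim\sqrt{r/\Delta}$.

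The bands of $\theta'$ and $-\theta'$ coincide, so we may assume that $w$ and $w'$ form an angle $\vartheta\in[0,\pi/2]$. Conditionally, $w'^\top z-b'$ has the law of $A+A'\xi$, where
\[
A=t\cos\vartheta-b',\qquad A'=\sqrt{1-t^2}\,\sin\vartheta,
\]
and $\xi$ is a coordinate of a uniform point on $\Sph^{n-1}$. The probability of $|A+A'\xi|\leq r$ is zero unless $|A|\leq A'+r$. In that case $\Delta\lesssim A'+r$, because $|t|\leq3/4$, $|w-w'|\leq\sqrt2\sin\vartheta$ and $|b-b'|\leq r+\sin\vartheta+|A|$. Since $n\geq2$, the variable $\xi$ lies in an interval of length $s$ with probability $\lesssim\sqrt s$. The conditional probability is therefore $\lesssim\min\{1,\sqrt{r/A'}\}\lesssim\sqrt{r/\Delta}$, which proves \eqref{eq:decay}.

The pairs with $\Delta\leq s$ have measure $\lesssim s^{n+1}$. This is where the extra parameter enters. Using $|\Gamma|\leq1$ on these pairs and \eqref{eq:decay} on the others, we get $\iint\Gamma^4\lesssim s^{n+1}+(r/s)\kappa^2$. Take $s=r^{(n+1)/(n+2)}$.
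\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:packing}]
Let $(Z_\theta)$ be a centered Gaussian process with covariance $\Gamma$. It has a continuous version, since $\theta\mapsto a_\theta$ is Lipschitz into $L^2$. Put
\[
\Lambda\coloneqq\sqrt{\frac{\log(1/r)}{n+2}},\quad Y_\theta\coloneqq e^{-\Lambda^2/2}\sinh(\Lambda Z_\theta),\quad G\coloneqq\int Z_\theta a_\theta\,d\pi,\quad F\coloneqq\int Y_\theta a_\theta\,d\pi.
\]
We show that $F$ is close to $\Lambda G$, although its coefficients have mean modulus at most $1$. Indeed, $\EE|Y_\theta|\leq e^{-\Lambda^2/2}\EE\cosh(\Lambda Z_\theta)=1$. The Gaussian moment generating function and Gaussian integration by parts give
\[
\EE Y_\theta Y_{\theta'}=\sinh(\Lambda^2\Gamma(\theta,\theta')),\qquad\EE Y_\theta Z_{\theta'}=\Lambda\Gamma(\theta,\theta').
\]
Since $|\Gamma|\leq1$, the power series of $\sinh$ and Lemma \ref{lem:gram} yield
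\[
\EE\|F-\Lambda G\|_2^2=\iint\Gamma\,\bigl(\sinh(\Lambda^2\Gamma)-\Lambda^2\Gamma\bigr)\leq e^{\Lambda^2}\iint\Gamma^4\lesssim r^n\lesssim\kappa^2.
\]
The Gaussian element $G$ has covariance $\Sigma^2$, so $\EE\|G\|_2^2=\kappa^2$. Call a realization \emph{good} if
\[
\int|Y_\theta|\,d\pi\leq16,\qquad\|G\|_2\leq4\kappa,\qquad\|F-\Lambda G\|_2\leq\Lambda\kappa/8.
\]
As $\Lambda\to\infty$ with $K$, Markov's inequality shows that this has probability at least $3/4$ for large $K$.

By rotation invariance, $G(z)$ has variance $\kappa^2$ at every $z\in\Sph^n$. For an independent copy $G'$, it follows that $\EE\|G-G'\|_1\geq\kappa$. Moreover, $\langle G-G',v\rangle$ has variance at most $2\|\Sigma\|^2$ whenever $\|v\|_\infty\leq1$. Gaussian concentration and Lemma \ref{lem:gram} give
\[
\PP\bigl(\|G-G'\|_1\leq\kappa/2\bigr)\leq\exp\Bigl(-\frac{\kappa^2}{16\|\Sigma\|^2}\Bigr)\leq e^{-c_1K}.
\]

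Draw $\lfloor e^{c_1K/3}\rfloor$ independent realizations. With probability at least $1/2$, at least half of them are good. With probability at least $1-e^{-c_1K/3}$, all pairs satisfy $\|G-G'\|_1>\kappa/2$. Fix an outcome with both properties. Its good realizations satisfy
\[
\|F\|_2\leq5\Lambda\kappa,\qquad\|F-F'\|_1\geq\Lambda\kappa/4,
\]
and they belong to $\V_{Cr^{-3/2}}$ by \eqref{eq:atomnorm}. Dividing them by $Cr^{-3/2}$ gives $\mathcal F$, with $\epsilon\asymp\Lambda r^{(n+3)/2}\asymp\epsilon_K$.
\end{proof}

\subsection{Estimation bounds}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $\mathcal F$ and $\epsilon$ be as in Proposition \ref{prop:packing}, and put $\gamma=1/200$. For $f\in\mathcal F\cup\{0\}$ and $x\in B_1^d$, define
\[
g_f(x)\coloneqq16|x|^2-4-\gamma f(2x),\qquad h_f\coloneqq\one_{g_f\geq0}.
\]

\emph{Step 1: the classifiers belong to $\LL_q$.} For $|t|\leq1$, we have $t^2=2\int_0^1(\varrho(t-b)+\varrho(-t-b))\,db$. Hence $g_f$ is the restriction of an element of $\V_{64d+5}$. The function $f$ is $1$-Lipschitz, and $|f(2x)|\leq3$. Thus $g_f\leq-1$ for $|x|\leq1/4$, while the radial derivative of $g_f$ is at least $1$ almost everywhere for $|x|\geq1/4$. So $g_f$ is regular.

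\emph{Step 2: they are separated.} Since $g_f>0$ for $|x|=1$, there is for each $z\in\Sph^n$ a unique $s_f(z)\in[1/2,2]$ such that $h_f(sz/2)=\one_{s\geq s_f(z)}$ for $s\in[0,2]$. Put
\[
u_f(z)\coloneqq4(s_f(z)^2-1)=\gamma f(s_f(z)z).
\]
Then $|s_f-1|\leq|u_f|$, and the Lipschitz bound gives $|u_f-\gamma f|\leq\gamma|u_f|$ on $\Sph^n$. Consequently,
\begin{equation}\label{eq:displacement}
|s_f-1|\leq|u_f|\leq2\gamma|f|,\qquad|u_f-\gamma f|\leq2\gamma^2|f|.
\end{equation}
For distinct $f,f'\in\mathcal F$, polar coordinates now give
\begin{equation}\label{eq:separated}
\|h_f-h_{f'}\|_{L^1(\leb)}=2^{-d}\|s_f^d-s_{f'}^d\|_1\gtrsim\|u_f-u_{f'}\|_1\geq\gamma\epsilon-80\gamma^2\epsilon\gtrsim\epsilon_K.
\end{equation}

\emph{Step 3: each label carries information $\lesssim\epsilon_K$.} Let $f$ be uniform on $\mathcal F$, and put
\[
p(x)=\PP_f(h_f(x)\neq h_0(x)),\qquad v(z)=(\EE_ff(z)^2)^{1/2}.
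\]
Then $\|v\|_1\leq\|v\|_2\leq20\epsilon$. By \eqref{eq:displacement} and Chebyshev's inequality, $p(sz/2)\leq\min\{1,v(z)^2/(s-1)^2\}$. The binary entropy function satisfies $H(p)\lesssim p^{3/4}$. Integrating first in $s$ and then in $z$, we obtain
\[
\int H(p(x))\,d\leb(x)\lesssim\int_{\Sph^n}\int_\R\min\Bigl\{1,\frac{v(z)^{3/2}}{|s-1|^{3/2}}\Bigr\}\,ds\,dz\lesssim\|v\|_1\lesssim\epsilon_K.
\]
The left side is the conditional entropy of one label given its sample point. The sample points are independent of $f$. By subadditivity of entropy, the mutual information between $f$ and the whole sample is at most $Cm\epsilon_K$.

\emph{Step 4: Fano's inequality.} Take $K=C_2(m\sqrt{\log m})^{1/(1+\beta)}$. Then $m\epsilon_K/K\lesssim C_2^{-1-\beta}\sqrt{1+\log C_2}$ for all $m\geq2$. For a sufficiently large constant $C_2$, we therefore have
\[
Cm\epsilon_K+\log2\leq\tfrac12\log|\mathcal F|.
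\]
By Fano's inequality, every rule for recovering $f$ from the sample fails with probability at least $1/2$. Given an estimator $\widehat h$, apply this to the rule that selects a nearest $h_f$ in $L^1(\leb)$. By \eqref{eq:separated}, the risk of $\widehat h$, averaged over $f\in\mathcal F$, is $\gtrsim\epsilon_K$. The calculation \eqref{eq:balance} completes the proof.
\end{proof}

\begin{remark}\label{rem:optimal}
Let $d\geq3$ and $q\geq64d+5$. Proposition \ref{prop:entropy} and \eqref{eq:separated} show that the metric entropy of $\LL_q$ in $L^1(\leb)$ at a small scale $\epsilon$ has the exact order
\[
\epsilon^{-\frac{2d-2}{d+2}}\bigl(\log(1/\epsilon)\bigr)^{\frac{d-1}{d+2}}.
\]
Thresholded NNs with architecture $(d,N+2,2,1)$ and arbitrary weights have VC dimension $\lesssim N\log N$ \cite{BHLM}. Their entropy is therefore $\lesssim N\log N\log(1/\epsilon)$ \cite{haussler}. Comparing the two bounds shows that, for $\mu=\leb$, the exponent in Theorem \ref{thm:approx} cannot be increased, even without a bound on the weights.
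\end{remark}

\end{document}
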